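# Random Stepwise Reasoning Problems Are Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark measures reasoning depth only if its instances cannot be solved in a few steps. Koplow, Galanti and Poggio designed a GF(2) circuit reconstruction task with this aim, but their guarantees leave open whether a solver can skip ahead. We determine when it can. Suppose that low-noise learning parity with noise (LPN) is hard, and that the number of rows per step is below an explicit rank. We show that any circuit predicting the $n$th term of a *random* instance noticeably better than chance yields a circuit of almost the same depth that evaluates *every* narrow program of $n^{1-\varepsilon}$ instructions. Thus nearly linear depth is necessary, unless all such programs can be parallelized. Above that rank, polylogarithmic depth suffices unconditionally. At the published parameters the transition occurs between 53 and 54 rows, so the published choice of 32 is on the sequential side. The reduction also applies beyond the benchmark. A uniformly random XOR–AND circuit with $n$ AND gates is as hard to parallelize as a worst-case circuit with $n^{1-\varepsilon}$, and decoding a random tree code is P-hard on average.

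## 1 Introduction

A reasoning system can spend computation by taking more steps, or by doing more in each step with wider models, more samples and more agents. A test of deep reasoning should require the first kind of spending. It should do so on the instances that are actually sampled, and against every solution method.

Koplow et al. (2026) proposed a candidate. A hidden polynomial over GF(2) has $n$ terms. The $i$th batch of labeled rows describes the $i$th term, masked by random subsets of the earlier terms, so the terms can be recovered in order. The task is meant to have no shallower solution, and the authors find that language models collapse on it unless they can run code. Their theory shows that the history alone is uninformative and that a single row is well masked. It does not address a solver that reads all the batches at once.

Ruling out such a solver faces three obstacles:

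(a) **Typicality.** P-completeness concerns worst-case inputs. Several P-complete problems are easy to parallelize on random inputs.

(b) **Density.** Each row involves about half of the earlier terms and has no noise. A reduction that stores an unknown gate value in a term must still write every later label exactly.

(c) **Visibility.** The task is solvable in polynomial time, so a simulated instance must look random to an observer who knows its entire solution. For a nearly linear bound, each gate can occupy only $n^{\varepsilon}$ terms.

We address these obstacles by planting one sparse kernel vector per gate in the matrix of rows. The solution depends on the gate values only through these vectors, so the labels can be written without evaluating any gate. A hierarchy of LPN instances hides $n^{1-\varepsilon}$ such vectors at once.

**Contributions.**

1. Assuming low-noise LPN, we give a nearly tight worst-case to average-case reduction for parallel depth. It covers a broad class of random triangular systems (Theorem 3.1).
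2. We locate the number of rows at which the benchmark stops being sequential (Theorem 4.1). With the published parameters and a worst-case sequentiality assumption, a standalone model needs $n^{1-\varepsilon}$ rounds to beat chance, while one interpreter call achieves 99% accuracy (Corollary 4.2).
3. We show that random and worst-case XOR–AND circuits have the same depth exponent, and that decoding random tree codes is P-hard on average (Corollaries 4.3 and 4.4).

## 2 Related Work

**Parallel complexity of random instances.** Circuit evaluation is P-complete (Ladner, 1975), but Serna and Xhafa (1999) showed that several P-complete problems take logarithmic parallel time on average. Machta et al. (2011) found some easy ensembles of random circuits and gave heuristic evidence that others are hard. Group products give rigorous average-case hardness at the level of $\mathsf{NC}^1$, for example for inference on trees (Moitra et al., 2020).

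We obtain hardness for all of P, with a nearly optimal exponent. We know of no earlier worst-case to average-case reduction for any of our three distributions.

**Serial computation in language models.** A forward pass of a fixed-depth, log-precision transformer lies in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), and chain of thought adds serial power (Li et al., 2024). Amiri et al. (2025) prove lower bounds on chain length for hard attention. Liu et al. (2025) argue that many tasks are inherently serial, and list the worst-case nature of their arguments as a limitation. He et al. (2026) study average-case seriality against constant depth, using group word problems.

Those word problems have logarithmic-depth solutions. Our bound holds on average up to depth $n^{1-\varepsilon}$, for any architecture of polynomial size.

**Sequentiality from cryptography.** The closest results derive average-case sequentiality from worst-case sequentiality using randomized encodings (Bitansky et al., 2016) or homomorphic encryption (Jaques et al., 2021). We take from them the plan of hiding a worst-case computation inside a pseudorandom object. Our gate-by-gate hybrid argument follows the pattern of garbled circuits (Yao, 1986).

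Those works design the hard distribution. Here the distribution is given, and the encoding has to imitate it.

**Trapdoors from LPN.** Hiding a sparse vector in a random code is due to Alekhnovich (2003). Our hierarchy is inspired by the recursive trapdoored matrices of Braverman and Newman (2025) and Vaikuntanathan and Zamir (2025). Its decaying noise resembles the variable-density LPN assumption of Boyle et al. (2020), although we need only ordinary LPN.

## 3 Theory

Vectors are over $\mathbb F_2$. Circuits are nonuniform and have bounded fan-in. *Negligible* means $n^{-\omega(1)}$, and $\approx$ means that polynomial-size circuits distinguish two distributions only with negligible advantage. We ignore exponentially small errors from sampling with fair coins.

### 3.1 Problem formulation

**Stepwise systems.** A *stepwise system* consists of the following data, none of which depends on $n$:

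- a finite alphabet $\Sigma$ with a prior $\mu$ of full support;
- a feature map $\phi:\Sigma\to\mathbb F_2^r$ whose differences $\phi(\sigma)+\phi(\sigma')$ span $\mathbb F_2^r$;
- a distribution on finitely many *types*, each specifying $K$ pairs $(u,V)$, where $u\in\mathbb F_2^r$ and $V$ is a nonzero subspace of $\mathbb F_2^r$.

An instance has independent hidden symbols $S_1,\dots,S_n\sim\mu$. Each step $i$ receives an independent type. For each pair $(u,V)$ of that type, it has a row
$$(a_1,\dots,a_{i-1},u,0,\dots,0)\in(\mathbb F_2^r)^n,$$
with the $a_j$ independent and uniform in $V$. The solver sees the matrix $A$ of all rows, including their types, and the labels
$$y=A\,\phi(S),\qquad \phi(S):=(\phi(S_1),\dots,\phi(S_n)).$$
The *arity* of the system is the least $k\ge2$ with $2^k\min_\sigma\mu(\sigma)\ge1$.

**Example 1: the benchmark.** We use the sampler of Koplow et al. (2026, Sec. 3.2), with $1\le d-1\le w^\star<p$. Symbols are uniform $(d-1)$-subsets of $[p]$, and $M_\sigma(v)=\prod_{i\in\sigma}v_i$. Step $i$ has $K$ independent rows. Each has a uniform payload $v\in\{0,1\}^p$ of weight $w^\star$, uniform address bits $a_j$, and label
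$$M_{S_i}(v)+\sum_{j<i}a_jM_{S_j}(v).$$
Viewing monomials as functions on payloads, define
$$\mathcal F:=\operatorname{span}\{M_\sigma+M_{\sigma'}\},\qquad r:=\dim\mathcal F.\tag{1}$$
Fix a symbol $\sigma_0$ and a basis of $\mathcal F$. Let $\phi(\sigma)$ be the coordinates of $M_\sigma+M_{\sigma_0}$, and let $\hat v$ list the values of the basis at $v$. Then $M_\sigma(v)=M_{\sigma_0}(v)+\langle\hat v,\phi(\sigma)\rangle$. The bounds on $w^\star$ make $\phi$ injective and every $\hat v$ nonzero. After subtracting a known offset from each label, we have a stepwise system with pairs $(\hat v,\{0,\hat v\})$.

**Example 2: random XOR–AND circuits.** Gate $i$ computes $\alpha_i\beta_i$, where $\alpha_i$ and $\beta_i$ are independent uniformly random affine functions of the earlier gates. Take $S_i=(\alpha_i,\beta_i)$ uniform and $\phi(\alpha,\beta)=(\alpha,\beta,\alpha\beta)$. The two rows of a step have $u=(1,0,0)$ and $u=(0,1,0)$, with $V$ spanned by $(0,0,1)$. The labels are the constant terms of the affine functions. They are uniform because $S\mapsto y$ is a bijection. The arity is 2.

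**Example 3: random tree codes.** Uniform message blocks $x_i\in\mathbb F_2^{r-K}$ are sent together with parities $\sum_{j\le i}P_{ij}x_j\in\mathbb F_2^K$, for public uniform matrices $P_{ij}$ and $0<K<r$. The channel flips each bit with probability $\rho\in(0,1/2)$. Here $S_i$ is the error pattern, $\phi$ is the identity, $V$ is spanned by the message coordinates, and $y$ is the syndrome.

**Loose systems.** We need a condition saying that linear algebra alone does not solve the system. Put $L=4\lceil\log^3n\rceil$. A *block* $B$ is an interval of $L$ steps, with first half $B^-$ and second half $B^+$. A vector $q$ on $B$ is *active* if, for each $V$ that occurs in some type, $q(j)\notin V^\perp$ for some $j\in B^-$. The system is *loose* if the following hold for every block, except with negligible probability:

- **(L1)** Restrict the rows and columns of $A$ to the steps from $B^+$ onward. Every linear dependency among these rows involves only rows of $B^+$.
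- **(L2)** A uniform vector in the kernel of the diagonal submatrix $A[B,B]$ is active.

Examples 2 and 3 are loose. Each row has a coordinate that no other row touches, which gives (L1). A uniform kernel vector is uniform on the remaining coordinates, which gives (L2). Appendix B shows that Example 1 is loose when $K<r$.

**Worst-case programs.** A *register program* has $W\le N$ one-bit registers with given initial contents, and $N$ NAND instructions. Its output is the final content of the first register.

We embed these through an intermediate model. A *$k$-program* has gates $z_1,\dots,z_D$ and an affine output form $f_{\rm out}$. For every $J\subsetneq[k]$, gate $\ell$ lists an affine form $f_{\ell,J}$ in $z_1,\dots,z_{\ell-1}$. Its inputs are $x_{\ell,i}=f_{\ell,\{i\}}(z)$ and its value is $z_\ell=\prod_{i\le k}x_{\ell,i}$. The program is *valid* if the computed values satisfy $f_{\ell,J}(z)=\prod_{i\in J}x_{\ell,i}$ for all $\ell$ and $J$. Valid 2-programs are simply XOR–AND circuits with their inputs substituted.

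**Assumption 1 (Low-noise LPN).** *For every $\delta\in(0,1)$ and every polynomial $m(\lambda)$, the pair $(P,Ps+e)$ is indistinguishable from uniform by circuits of size $\mathrm{poly}(\lambda)$, up to advantage negligible in $\lambda$. Here $P\in\mathbb F_2^{m\times\lambda}$ and $s$ are uniform, and $e$ has independent Bernoulli$(\lambda^{\delta-1})$ entries.*

**Assumption 2 (Worst-case sequentiality).** *For every $\varepsilon,C>0$ and all large $N$, no circuit of size $N^C$ and depth $N^{1-\varepsilon}$ evaluates all register programs with $N$ instructions and at most $N^\varepsilon$ registers.*

Assumption 2 is a worst-case form of the assumption that iterating some function with a small state cannot be parallelized (Boneh et al., 2018). Our main theorem needs only Assumption 1.

**Main result.** The *advantage* of a circuit $\mathcal D$ at step $t$ is
$$\big|\Pr[\mathcal D(A,y,S_t)=1]-\Pr[\mathcal D(A,y,S')=1]\big|,$$
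where $S'\sim\mu$ is independent of the instance. Suppose a circuit predicts some function of $S_t$ with accuracy $\gamma$ above that of the best constant guess. Testing its prediction then gives advantage at least $\gamma$.

**Theorem 3.1 (Worst case to average case).** *Suppose Assumption 1 holds. Fix a loose system of arity $k$ and constants $\varepsilon,C>0$. There is $C'$ such that the following holds for all large $n$. If a circuit of size $n^C$ and depth $T$ has advantage at least $n^{-C}$ at some step $t>n/2$, then circuits of size $n^{C'}$ and depth $T+\log^{C'}n$ evaluate*

1. *every valid $k$-program with at most $n^{1-\varepsilon}$ gates, and*
2. *every register program with $NW^{k-2}\le n^{1-\varepsilon}$.*

**Corollary 3.2 (Depth lower bound).** *Suppose Assumption 1 holds, and fix a loose system and steps $t=t(n)>n/2$.*

1. *If circuits of polynomial size and polylogarithmic depth have inverse-polynomial advantage for all large $n$, then $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*
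2. *Under Assumption 2, circuits of polynomial size and depth $n^{1-\varepsilon}$ have negligible advantage, for every $\varepsilon\in(0,1)$.*

*Proof.* For (1), apply the theorem with $\varepsilon=1/2$ and $n=N^{2k}$, and use the P-completeness of circuit evaluation. For (2), put $\varepsilon'=\varepsilon/(2k)$ and $N=\lfloor n^{1-(k-1)\varepsilon'}\rfloor$. If $W\le N^{\varepsilon'}$, then $NW^{k-2}\le n^{1-\varepsilon'}$. Also $N^{1-\varepsilon'}\ge n^{1-\varepsilon/2}/2$. A non-negligible advantage would therefore contradict Assumption 2 for infinitely many $N$. ∎

### 3.2 Hiding a Program: Construction and Guarantees

Fix a valid $k$-program with $D\le n^{1-\varepsilon}$ gates. We will construct $A$ and known vectors $\Phi,\Delta_1,\dots,\Delta_D$ such that
$$\phi(S)=\Phi+\sum_\ell z_\ell\Delta_\ell,\qquad A\Delta_\ell=0\ \text{ for all }\ell.\tag{2}$$
The labels are then $y=A\Phi$, which can be computed without knowing $z$. The four lemmas below are proved in Appendix A.

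Choose an integer $H\ge\max(5,4/\varepsilon)$ and put $\delta=1/(10H^2)$. Let $b$ be the largest integer with $(2b)^HL\le n/2$. Then $b=n^{1/H-o(1)}$, and $(2b)^HL\ge n/4$ for large $n$. Cut the first $(2b)^HL$ steps into consecutive blocks $B_c$.

**Planting kernel vectors.** Sample all types and all diagonal submatrices $A[B_c,B_c]$. For each $c$, sample a uniform *head* $q_c\in\ker A[B_c,B_c]$. Call these data $Z$.

A *staircase* is a matrix $G$ with one column $g_c\in(\mathbb F_2^r)^n$ per block, where $g_c$ is zero before $B_c$ and equals $q_c$ on $B_c$. A *uniform staircase* has independent uniform values in all remaining positions. The procedure $\mathrm{Plant}(Z,G)$ samples the missing entries of $A$ uniformly from their subspaces, subject to $Ag_c=0$ for every $c$ whose head is active.

**Lemma 3.3 (Planting is invisible).** *$\mathrm{Plant}$ is well defined for every staircase. If the system is loose and $G$ is a uniform staircase, its output is within negligible statistical distance of the true law of $A$.*

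It remains to hide the vectors $\Delta_\ell$ in the span of a staircase that looks uniform.

**A hierarchy of cells.** A *cell* of height $h<H$ is an interval of $(2b)^{h+1}$ blocks, defined recursively as follows.

- All the blocks together form the cell of height $H-1$.
- The blocks in the second half of a cell of height $h$ have *level* $h+1$.
- If $h\ge1$, the first half splits into $b$ cells of height $h-1$. If $h=0$, its blocks have level 0.

We also call the whole interval $[n]$ the cell of height $H$.

For a block $c$ of level $h_0$ and for $h\ge h_0$, let $I_h(c)$ be the cell of height $h$ containing $c$. For $h_0<h\le H$, let $\mathcal H_h(c)$ be the blocks in the second half of $I_{h-1}(c)$. These have level $h$ and come after $c$. Let $\mathcal N_h(c)$ be the steps of $I_h(c)$ that come after $I_{h-1}(c)$. Counting $|I_h(c)|$ in steps, we have
$$|\mathcal H_h(c)|=\lambda_h:=(2b)^h/2\ge b,\qquad |\mathcal N_h(c)|\le|I_h(c)|\le4bL\lambda_h.\tag{3}$$

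**Sparse vectors in the span.** Independently for each block $c$ of level $h_0$, sample three objects:

- A *seed* $\psi_c$. It equals $q_c$ on $B_c$, is uniform from there to the end of $I_{h_0}(c)$, and is zero elsewhere.
- A *secret* $s_c$, indexed by blocks. It has independent Bernoulli$(\lambda_h^{\delta-1})$ bits on $\mathcal H_h(c)$ for each $h>h_0$, and is zero elsewhere.
- A *noise vector* $e_c\in(\mathbb F_2^r)^n$. It has independent Bernoulli$(\lambda_h^{\delta-1})$ bits on $\mathcal N_h(c)$ for each $h>h_0$, and is zero elsewhere.

Write $\omega_c$ for the new randomness used for block $c$. Let $\Psi,R,E$ be the matrices with columns $\psi_c,s_c,e_c$. Let $\Gamma$ be a matrix of *messages* $m_c$, where $m_c$ is supported after $B_c$ and is zero unless $c$ has level 0. Define the staircase
$$G=\Psi(\mathrm{Id}+R)+E+\Gamma.\tag{4}$$
A secret selects only blocks of higher level, so $R^{H+1}=0$ and $\Gamma R=0$. Hence
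$$G(\mathrm{Id}+R)^{-1}=\Psi+E(\mathrm{Id}+R+\dots+R^H)+\Gamma.\tag{5}$$
Write column $c$ of (5) as $\nu_c+m_c$. This vector lies in the span of $G$, and $\nu_c$ does not depend on the messages.

**Lemma 3.4 (Messages are masked).** *Suppose Assumption 1 holds. Let $\zeta$ be efficiently samplable data that include $Z$ and are independent of all the $\omega_c$. Suppose each $m_c$ is computed by a polynomial-size circuit from $\zeta$ and $(\omega_{c'})_{c'>c}$. Then $(\zeta,G)\approx(\zeta,G')$, where $G'$ is a uniform staircase.*

**Assigning steps to gates.** There are $b^{H-3}\ge n^{1-\varepsilon}$ cells of height 2. Give the $\ell$th one to gate $\ell$, and call its first $\lceil\log^2n\rceil$ blocks the *slots* of that gate. Slots have level 0.

The *descendants* of a slot $c$ are $c$ itself, the blocks selected by $s_c$, the blocks selected by their secrets, and so on. Its *footprint* is the union of $I_0(c)$ and the supports of its descendants' noise vectors. By (5), the footprint contains the support of $\nu_c$.

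A slot is *clear* if its footprint avoids the target step $t$ and the footprints of all slots of later gates. Let $c(\ell)$ be the first clear slot of gate $\ell$. The gate *owns* the footprint of that slot, or owns nothing if it has no clear slot. Each step has at most one owner, and all these choices can be made in parallel.

**Lemma 3.5 (Clear slots exist).** *Except with negligible probability, every gate has a clear slot.*

**Encoding gates in symbols.** A symbol owned by a gate will be a random function of that gate's inputs.

**Lemma 3.6 (Tables with a prescribed top coefficient).** *For each $\theta\in\mathbb F_2^r$, there is a random table $\Lambda:\{0,1\}^k\to\Sigma$ such that $\sum_x\phi(\Lambda(x))=\theta$ always, and $\Lambda(x)\sim\mu$ for every fixed $x$.*

Define the symbols using independent choices at each step:

- If gate $\ell$ owns step $j$, sample a table $\Lambda_j$ with $\theta=\nu_{c(\ell)}(j)$, and let $S_j=\Lambda_j(x_{\ell,1},\dots,x_{\ell,k})$.
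- At step $t$, sample independent $\sigma^0,\sigma^1\sim\mu$, and let $S_t=\sigma^o$, where $o=f_{\rm out}(z)$.
- At every other step, sample $S_j\sim\mu$.

The reduction knows the tables but never evaluates them at the true inputs. In the algebraic normal form of $\phi\circ\Lambda_j$, the top coefficient is the sum of all the values. Validity therefore gives
$$\phi(S_j)=z_\ell\,\nu_{c(\ell)}(j)+\sum_{J\subsetneq[k]}f_{\ell,J}(z)\,\theta_{j,J},$$
where the $\theta_{j,J}$ are read from the table. Similarly, $\phi(S_t)=\phi(\sigma^0)+f_{\rm out}(z)(\phi(\sigma^0)+\phi(\sigma^1))$.

Collecting coefficients gives the first identity in (2), with
$$\Delta_\ell=\nu_{c(\ell)}+m^{(\ell)}.$$
Here $m^{(\ell)}$ collects the coefficients of $z_\ell$ at step $t$ and at the steps owned by later gates. Use $m^{(\ell)}$ as the message of *every* slot of gate $\ell$, and set all other messages to zero. Using every slot ensures that a slot's message does not depend on its own noise.

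Finally, form $G$ by (4) and output
$$A=\mathrm{Plant}(Z,G),\qquad y=A\Phi,\qquad \sigma^0,\sigma^1.$$

### 3.3 Proof of Theorem 3.1

**The labels are correct.** Except with negligible probability, all heads are active and all gates have clear slots. In that case $AG=0$, and each $\Delta_\ell$ is a column of (5). Thus (2) holds and $y=A\phi(S)$.

**The instance looks random.** Put $S'=\sigma^{1-o}$. For every fixed $Z$ and $(\omega_c)$, Lemma 3.6 shows that $S_1,\dots,S_n,S'$ are independent with law $\mu$. They are therefore independent of $Z$ and $(\omega_c)$.

For the analysis, we may thus sample these symbols first. We then draw each $\Lambda_j$ from its conditional law given that its value at the true input is $S_j$, using coins private to step $j$. This is efficient once the true gate values are hardwired.

Let $\zeta$ consist of $Z,S,S'$ and these coins. The message $m^{(\ell)}$ is determined by $\sigma^0,\sigma^1$ and the chosen slots and tables of later gates. These depend only on $\zeta$ and on blocks after the cell of gate $\ell$. So Lemma 3.4 lets us replace $G$ by a uniform staircase.

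After this replacement, $A$ is independent of $(S,S')$. By Lemma 3.3 it also has the true law, up to negligible error. Consequently
$$(A,y,\sigma^o,\sigma^{1-o})\ \approx\ (A,y,S_t,S')\ \text{ from a true instance}.\tag{6}$$
The error bound is uniform over programs and targets, since the worst choice for each $n$ can be hardwired.

**The output can be decoded.** Complement $\mathcal D$ if necessary, so that it prefers the true symbol. By (6), the mean of
$$\mathcal D(A,y,\sigma^1)-\mathcal D(A,y,\sigma^0)$$
is at least $n^{-C}/2$ if $o=1$, and at most $-n^{-C}/2$ if $o=0$. Run polynomially many independent copies in parallel and take the sign of the sum. There are $2^{O(n^2)}$ programs, so Hoeffding's inequality and a union bound give one choice of coins that works for all valid programs.

**The reduction is shallow.** It consists of a constant number of rounds of sampling, matrix multiplication, set intersection, table lookup and linear algebra. Over $\mathbb F_2$, a solution and a kernel basis of a linear system can be found in polynomial size and polylogarithmic depth (Borodin et al., 1982; Mulmuley, 1987). This covers the heads and $\mathrm{Plant}$, and proves part 1. Part 2 follows by compiling register programs into $k$-programs (Lemma A.1). ∎

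## 4 Results

### 4.1 The Benchmark

**Theorem 4.1 (A sharp threshold for depth).** *Consider Example 1, with $r$ as in (1). The solver receives all $n$ batches.*

1. *If $K<r$, the system is loose. Hence, under Assumptions 1 and 2, circuits of polynomial size and depth $n^{1-\varepsilon}$ output $S_n$ with probability at most $1/\binom p{d-1}+n^{-\omega(1)}$.*
2. *Suppose that $K>r$, or that $K=r<\binom p{w^\star}$ and $w^\star\ne p/2$. For every $C$, circuits of polynomial size and polylogarithmic depth list all sequences consistent with the data, with probability at least $1-n^{-C}$.*
3. *For $(p,d)=(12,4)$, the most balanced weight is $w^\star=10$, and $r=54$. For every $K\ge32$, the true sequence is the only consistent one with probability above $0.99$. A sequential decoder lists the consistent sequences in expected time $O(n^2)$.*

Part 1 follows from Corollary 3.2 and Appendix B. Parts 2 and 3 are unconditional and are proved in Appendix C.

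For $32\le K\le53$, the task is therefore solvable in time linear in its input length, yet beating $1/220$ takes depth $n^{1-\varepsilon}$. At $K=54$, polylogarithmic depth gives 99% accuracy.

The lower bound also applies to a solver that is given a correct prefix of polynomial length and must predict $n$ terms ahead. To see this, prepend freshly sampled terms to an instance, and add their contributions to its labels using fresh address bits.

### 4.2 Standalone and Tool-Using Models

Call a reasoning system *standalone* if it runs in rounds, where each round applies a randomized circuit of size $\mathrm{poly}(n)$ and depth $n^{o(1)}$ to the input and all earlier outputs. One round can generate a token in each of polynomially many transformer contexts. It can also exchange messages between agents, take votes, or solve linear systems.

**Corollary 4.2 (Tool separation).** *Under Assumptions 1 and 2, with $(p,d,K)=(12,4,32)$, every standalone system using $n^{1-\varepsilon}$ rounds predicts $S_n$ with probability at most $1/220+n^{-\omega(1)}$. A system with an interpreter that can read the data achieves probability above $0.99$ by submitting one program of constant length.*

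*Proof.* Fix the best coins of the standalone system. It becomes a polynomial-size circuit of depth $n^{1-\varepsilon+o(1)}$, so Theorem 4.1(1) applies. The program is the decoder of Theorem 4.1(3). ∎

The interpreter helps because it carries out a long sequential computation. By the same bound, a tool of depth $n^{o(1)}$ and polynomial size cannot replace it.

### 4.3 Random Circuits and Tree Codes

The *depth exponent* of a task is the infimum of those $\alpha>0$ for which polynomial-size circuits of depth $O(n^\alpha)$ solve it.

**Corollary 4.3 (Random circuits are as sequential as any).** *Under Assumption 1, the following tasks have the same depth exponent:*

- *evaluating every XOR–AND circuit with $n$ AND gates;*
- *predicting the last gate of a uniformly random such circuit with probability $3/4+1/\mathrm{poly}(n)$.*

*Proof.* The second task is no harder than the first. Conversely, the best constant guess has accuracy $3/4$, and Example 2 has arity 2. Theorem 3.1 therefore turns exponent $\alpha$ for the second task into exponent $\alpha/(1-\varepsilon)$ for the first, for every $\varepsilon\in(0,1)$. ∎

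Random tree codes have been decoded sequentially since Wozencraft (1957). Under our assumptions, this cannot be avoided.

**Corollary 4.4 (Tree codes).** *Fix any rate and flip probability $\rho$ in Example 3. Under Assumptions 1 and 2, a decoder of polynomial size and depth $n^{1-\varepsilon}$ recovers any given message bit in the second half with probability at most $1-\rho+n^{-\omega(1)}$.*

*Proof.* The message part of the received word is uniform and independent of the errors. Together with $A$ and $y$, it determines the received word. A decoder therefore gives an equally accurate predictor of the corresponding error bit from $(A,y)$. Apply Corollary 3.2. ∎

Such a decoder does essentially no better than one that ignores all the parity bits.

## 5 Discussion

The benchmark of Koplow et al. has the irreducible depth it was designed for, under our two assumptions and provided that its batches are small enough. Adding rows past the rank $r$ creates a shallow solution to the whole task. Some complexity assumption is unavoidable with current techniques, since an unconditional bound would separate P from nonuniform NC.

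Our bounds are asymptotic, for fixed $p,d,K$, and give no numerical guarantee at the depths used in the experiments. They concern reconstruction over many steps. The experiments score a single step with the true prefix supplied, which needs only parities and a table lookup, so our results do not explain the collapse observed there. It remains open whether LPN can be removed from Theorem 3.1, and whether a similar reduction exists for the sparse random circuits of Machta et al. (2011).

## A Deferred Lemmas and Proofs

**Proof of Lemma 3.3.** The constraint $Ag_c=0$ holds automatically on the rows before $B_c$ and the rows in $B_c$. Let $X_c$ be the entries of $A$ in the columns of $B_c^-$ and the rows after $B_c$. Let $X_0$ consist of the types and all entries that lie in no $X_c$. On the rows after $B_c$, the constraint reads
$$X_cq_c^-=\xi_c,$$
where $q_c^-$ is the restriction of $q_c$ to $B_c^-$. The right side is the contribution of the columns from $B_c^+$ onward. It depends only on $g_c$, $X_0$ and the $X_{c'}$ with $c'>c$.

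If $q_c$ is active, the linear map $X_c\mapsto X_cq_c^-$ is onto, so all its fibers have the same size. Thus $\mathrm{Plant}$ is well defined and has the following equivalent description. Draw the rest of $X_0$ without constraints. Then, from the last block to the first, draw $X_c$ uniformly subject to its constraint, if it has one.

Now let $G$ be uniform, and condition on $X_0$ and $(X_{c'})_{c'>c}$. These determine whether (L1) holds for $B_c$. Suppose that it does. The vector $g_c$ is still uniform in the space of vectors that vanish before $B_c$ and are annihilated by the rows of $B_c$.

Let $U$ be the subspace of these vectors that also vanish on $B_c^-$. By (L1), the rows after $B_c$ are linearly independent as functionals on $U$. Adding an independent uniform element of $U$ to $g_c$ preserves its law, fixes $q_c^-$, and makes $\xi_c$ uniform. Hence $\xi_c$ is uniform given $q_c^-$, and so $X_c$ is exactly uniform.

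We can therefore couple the procedure with a true sample of $A$ until (L1) first fails. This happens with negligible probability. ∎

**Proof of Lemma 3.4.** We use the standard normal form of LPN: Assumption 1 remains true when $s$ is drawn from the noise distribution (Applebaum et al., 2009). Indeed, among $2\lambda$ extra samples one can find, except with negligible probability, $\lambda$ samples $(P_0,P_0s+e_0)$ with $P_0$ invertible. These convert $(P,Ps+e)$ into $(PP_0^{-1},PP_0^{-1}e_0+e)$, and convert uniform pairs into uniform pairs.

Replace the columns of $G$ by uniform staircase columns, from first to last. When we reach $c$, the earlier columns no longer involve any $\omega_{c'}$. The later columns and $m_c$ are efficient functions of $\zeta$ and $(\omega_{c'})_{c'>c}$. It suffices to show that $\psi_c+\Psi s_c+e_c$ looks like a uniform staircase column to an observer holding these data.

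Let $c$ have level $h_0$. Write $\Psi s_c+e_c=\sum_{h>h_0}\chi_h$, where $\chi_h$ uses the part of $s_c$ on $\mathcal H_h(c)$ and the part of $e_c$ on $\mathcal N_h(c)$. Given the observer's data, the $\chi_h$ are independent. Each is supported after $B_c$ and inside $I_h(c)$.

Let $\psi^{(h)}$ equal $q_c$ on $B_c$, be freshly uniform from there to the end of $I_h(c)$, and be zero elsewhere. We claim that, jointly with the observer's data,
$$\psi^{(h-1)}+\chi_h\ \approx\ \psi^{(h)}.$$
Between $B_c$ and the end of $I_{h-1}(c)$, the left side is uniform and independent of $\chi_h$ and the data. On $\mathcal N_h(c)$ it equals $Ps+e$, where the columns of $P$ are the seeds of $\mathcal H_h(c)$ restricted to $\mathcal N_h(c)$. Those seeds are uniform on this range.

So $(P,Ps+e)$ is a normal-form LPN instance of dimension $\lambda_h$. By (3), it has at most $4rbL\lambda_h\le\lambda_h^3$ samples. A reduction places its challenge matrix in these seed positions and samples everything else itself. Since $\lambda_h=n^{\Omega(1)}$, the claim follows.

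Apply the claim for $h=h_0+1,\dots,H$, starting from $\psi^{(h_0)}=\psi_c$. The result $\psi^{(H)}$ is a uniform staircase column, and remains one after adding $m_c$. There are at most $Hn$ hybrids in total. ∎

**Proof of Lemma 3.5.** Put $\kappa=2Hn^\delta$. By (3), the expected weights of $s_c$ and $e_c$ are at most $\kappa/2$ and $2rbL\kappa$. Condition each pair $(s_c,e_c)$ on having weights at most twice these bounds. By Chernoff's inequality, this changes the joint law negligibly. It preserves independence between blocks, and at most doubles the probability of any event about one block.

For large $n$, each slot now has at most $2\kappa^H\le Q:=b^{1/9}$ descendants. Its footprint has size at most $2bL+4rbL\kappa Q\le b^{5/4}$. Also $n^\delta\le Q$.

Fix a gate $\ell$. Its slots share the same sets $I_h,\mathcal H_h,\mathcal N_h$. By induction, a descendant of level $h\ge1$ lies in $\mathcal H_h$ and uses these same sets at higher levels.

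Expose the secrets and noise of all descendants of the slots of later gates, and mark those blocks as *reached*. Call $t$ and the steps in those slots' footprints *forbidden*. Now explore the slots of gate $\ell$ one at a time, exposing their descendants and marking them as reached. Abandon a slot as soon as a secret selects a previously reached block or a noise vector touches a forbidden step.

Every pair exposed in this process is fresh. A slot that is not abandoned is clear, because $I_0$ precedes all forbidden steps. We bound the two risks for one fresh pair at level $h$, writing $\tilde O$ to hide powers of $\log n$.

- *Reached blocks.* Only slots inside $I_{h-1}$ have descendants in $\mathcal H_h$. They belong to at most $1+\lambda_h/b^3\le2\lambda_h/b$ gates. So $\mathcal H_h$ contains $\tilde O(Q\lambda_h/b)$ reached blocks. The fresh secret selects one with probability $\tilde O(Q^2/b)$.
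- *Forbidden steps.* A footprint contains no step before its gate's cell. So the only later gates whose footprints can meet $\mathcal N_h$ are those inside $I_h$. By (3), there are at most $\lambda_h/b^2$ of them. Thus $\mathcal N_h$ contains $\tilde O(\lambda_hb^{-3/4})$ forbidden steps, counting $t$. The fresh noise touches one with probability $\tilde O(Qb^{-3/4})$.

Sum over at most $Q$ descendants and $H$ levels. Conditionally on the past, a slot is abandoned with probability $\tilde O(Q^3/b+Q^2b^{-3/4})\le1/2$. All slots of the gate are abandoned with probability at most $2^{-\log^2n}$. A union bound over gates completes the proof. ∎

**Proof of Lemma 3.6.** Since the differences of $\phi$ span $\mathbb F_2^r$, there is a set $\Sigma'\subseteq\Sigma$ of even size with $\sum_{\sigma\in\Sigma'}\phi(\sigma)=\theta$. We have $|\Sigma'|\le|\Sigma|\le2^k$.

Start with one copy of each element of $\Sigma'$. If $|\Sigma'|=2^k$, then $\Sigma'=\Sigma$, the prior is uniform, and we add nothing. Otherwise, draw a symbol $\sigma$ with probability
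$$\frac{2^k\mu(\sigma)-\mathbf 1[\sigma\in\Sigma']}{2^k-|\Sigma'|}$$
and add $2^k-|\Sigma'|$ copies of it. This number is even, so the feature sum is still $\theta$. Each symbol $\sigma$ now has expected multiplicity $2^k\mu(\sigma)$. Arrange the $2^k$ entries in uniformly random order. ∎

**Lemma A.1 (Compiling register programs).** *For fixed $k\ge2$, a register program can be converted, in polynomial size and polylogarithmic depth, into a valid $k$-program with the same output and at most $NW^{k-2}$ gates.*

*Proof.* For each time and each set $J$ of at most $k-1$ registers, we maintain an affine form whose value is the product $\Pi_J$ of their contents. Initially these forms are constants.

Suppose an instruction writes the NAND of registers $j$ and $j'$ into register $i$. Products that omit $i$ are unchanged. For $J=J'\cup\{i\}$ with $i\notin J'$, the new product is $\Pi_{J'}+\Pi_{J'\cup\{j,j'\}}$ in terms of the old contents.

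The second term already has a form unless its set has exactly $k$ elements. In that case we introduce a gate for it. All of its proper subproducts have forms, so the gate is valid. This case requires $|J'|=k-2$, so it occurs at most $W^{k-2}$ times per instruction.

The forms obey a linear recurrence of polynomial dimension, whose coefficients are read from the instructions. They can all be computed by iterated matrix multiplication. ∎

## B The Benchmark Is Loose Below the Threshold

For a subspace $Y\subseteq\mathbb F_2^r$, let $\pi(Y)=\Pr_v[\hat v\in Y]$.

**Lemma B.1 (Payloads are evenly spread).** *We have $\pi(Y)\le\dim Y/r$. The inequality is strict if $0<\dim Y<r<\binom p{w^\star}$ and $w^\star\ne p/2$.*

*Proof.* The vectors $\hat v$ span $\mathbb F_2^r$. Permutations of $[p]$ preserve $\mathcal F$, and hence preserve linear dependencies among these vectors. Take any $r$ payloads whose vectors form a basis, and apply a uniform permutation. Each payload becomes uniform, and at most $\dim Y$ of the resulting vectors lie in $Y$. Taking expectations gives the inequality.

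If equality holds, every such basis has exactly $\dim Y$ members in $Y$. Then no minimal dependent set of payloads has members both inside and outside $Y$. Otherwise, exchanging those two members would give bases with different counts.

Join two payloads if they belong to a common minimal dependent set. This graph has an edge, because $r<\binom p{w^\star}$ and no $\hat v$ is zero. It is invariant under the symmetric group, which acts primitively on $w^\star$-subsets when $w^\star\ne p/2$. So the graph is connected, and $\pi(Y)\in\{0,1\}$. This contradicts equality. ∎

For any interval of $m$ steps and any $\eta,x>0$, Hoeffding's inequality gives
$$\Pr\big[\#\{\text{rows with }\hat v\in Y\}>(K\pi(Y)+\eta)m+x\big]\le e^{-2(\eta m+x)^2/(Km)}\le e^{-8\eta x/K}.\tag{7}$$
Call the payloads *balanced* if no interval and subspace exceed this bound with $\eta=1/(2r)$ and $x=\log^2n$. They are balanced except with negligible probability.

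**Lemma B.2 (Long combinations miss every fixed target).** *Let $K<r$. Fix balanced payloads, a step $\tau$ and a target vector $\theta$. Restrict the rows and columns of $A$ to steps $\ge\tau$. The probability that some set of rows sums to $\theta$ and includes a row of step $\ge\tau+L/4$ is $2^{-\Omega(L)}$.*

*Proof.* Consider a set of rows whose last step is $i$. For $\tau-1\le j<i$, let $Y_j$ be the span of the vectors $\hat v$ of its rows at steps after $j$. These form a decreasing chain of nonzero subspaces, and there are $O(n^r)$ such chains.

For $\tau\le j<i$, the $j$th entry of the sum is uniform on a coset of $Y_j$, independently over $j$. So the set sums to $\theta$ with probability at most $2^{-\sum_{j=\tau}^{i-1}\dim Y_j}$.

Given the chain, the set can use a row of step $j+1$ only if that row has $\hat v\in Y_j$. By Lemma B.1 and $K\le r-1$, we have $K\pi(Y_j)\le\dim Y_j-1/r$. Apply balance on each of the at most $r$ intervals where the chain is constant. The number of usable rows is at most
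$$r\log^2n+\sum_{j=\tau-1}^{i-1}\Big(\dim Y_j-\frac1{2r}\Big).$$
The expected number of sets with last step $i$ that sum to $\theta$ is therefore at most $O(n^r)\,2^{r\log^2n+r-(i-\tau)/(2r)}$. Sum over $i\ge\tau+L/4$ and use $L\ge4\log^3n$. ∎

**Proof of Theorem 4.1(1).** For (L1), apply Lemma B.2 with $\theta=0$ and with $\tau$ the first step of $B^+$.

For (L2), let $\tau$ be the first step of $B$, and fix a payload $v$. Consider the functionals $q\mapsto\langle\hat v,q(j)\rangle$ for the last $x=\lceil\log^2n\rceil$ steps $j$ of $B^-$. A nonempty sum of these can lie in the row space of $A[B,B]$ only by using a row of step at least $\tau+L/4$.

By Lemma B.2 and a union bound over $2^x$ sums, the functionals are linearly independent on $\ker A[B,B]$, except with negligible probability. They then all vanish on a uniform kernel vector with probability $2^{-x}$. A union bound over payloads gives (L2). ∎

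## C The Terms Can Be Recovered Efficiently

**Proof of Theorem 4.1(2).** For every proper nonzero subspace $Y$, Lemma B.1 and the hypotheses give $K(1-\pi(Y^\perp))>\dim Y$. Apply (7) with a small constant $\eta$ and with $x=O(\log n)$. With probability at least $1-n^{-C}/2$, every interval of $m$ steps contains at least $m\dim Y-x$ rows with $\hat v\notin Y^\perp$, for every such $Y$. This also holds for $Y=0$, and for $Y=\mathbb F_2^r$ because $K\ge r$. Fix payloads with this property.

For $q\in(\mathbb F_2^r)^n$, let $Y_j=\operatorname{span}(q(1),\dots,q(j))$. There are $O(n^r)$ possible chains, and at most $2^{\sum_{j\le n}\dim Y_j}$ vectors have a given chain.

A row of step $j+1$ with $\hat v\notin Y_j^\perp$ annihilates $q$ with probability $1/2$, independently of the other rows. There are at least $\sum_{j<n}\dim Y_j-rx$ such rows. Hence
$$\mathbb E|\ker A|\le O(n^r)\,2^{r+rx}=n^{O(1)}.$$
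By Markov's inequality, the kernel has polynomial size with probability at least $1-n^{-C}/2$. Compute a solution of $Aq=y$ and a kernel basis, and enumerate all solutions in parallel. Keep those with every $q(j)\in\phi(\Sigma)$. ∎

**Proof of Theorem 4.1(3).** The firing probabilities at weights 9 and 10 are $84/220$ and $120/220$, so $w^\star=10$.

*The rank.* Identify a payload with its two zeros, viewed as an edge of the complete graph on 12 vertices. Then $M_\sigma$ is the clique on the nine vertices outside $\sigma$. It has even degrees and an even number of edges. The graphs with these two properties form a space of dimension $66-11-1=54$, which therefore contains $\mathcal F$.

Conversely, $\mathcal F$ contains $(v_1+v_2)(v_3+v_4)v_5$, which is a 4-cycle. By symmetry it contains all 4-cycles. Two triangles that share an edge sum to a 4-cycle, and any two triangles are linked by a chain of such pairs. Every graph in the space above is a sum of an even number of triangles, and so lies in $\mathcal F$. Thus $r=54$.

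*The decoder.* After each batch, keep the list of all prefixes consistent with the data so far. More rows only shorten the list, so take $K=32$. Condition on the true sequence. The next batch is then independent of the current list.

Of the 219 wrong symbols at a step, 27 disagree with the true monomial on 16 of the 66 payloads. The other 192 disagree on at least 30. So the expected number of surviving wrong extensions of the true prefix is at most
$$27(50/66)^{32}+192(36/66)^{32}<0.004.$$

Now consider a wrong prefix. On at least 16 payloads, one of its terms disagrees with the truth. A row with such a payload rejects any given extension with probability $1/2$. A row with a payload on which only the new term disagrees rejects it always. So the expected number of surviving extensions is at most
$$28(1-16/132)^{32}+192(1-30/132)^{32}<1/2.$$

By induction, the expected number of wrong prefixes is at most $0.008$ at every step. This proves uniqueness with probability above $0.99$. Each list entry costs $O(n)$ time per step, so the expected total time is $O(n^2)$. ∎
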